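# The adaptive Barzilai and Borwein method without truncation: a sharp threshold in the Broyden class for strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** The new adaptive Barzilai and Borwein (NABB) method of Liu, Liu and Dong computes a stepsize from a Broyden class update with parameter $t$. Its convergence without line search was proved only after truncating this stepsize to the interval between the two Barzilai and Borwein stepsizes. We determine when the truncation can be dropped. For fixed $t\ge0$, the untruncated method converges on all strictly convex quadratics if and only if $t\ge1$. For parameters varying in $[1,T]$ and a first stepsize at most $2/\lambda_{\min}$, it reaches relative error $\epsilon$ in $O(T^{1/3}\kappa\log(2\kappa/\epsilon))$ iterations in every dimension, where $\kappa$ is the condition number. For $0\le t<1$, it converges R-linearly when $\kappa\le1+4/(1-t)^2$, and it can diverge in three variables with $\kappa=O((1-t)^{-2})$.

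**Keywords** Barzilai and Borwein (BB) method · Adaptive stepsize · Broyden class · Strictly convex quadratic minimization · Iteration complexity · Divergence

## 1 Introduction

The Barzilai and Borwein (BB) method [1] is a gradient method whose two stepsizes, a long one and a short one, come from the secant equation. On strictly convex quadratics its convergence is due to Raydan [2], and its R-linear convergence to Dai and Liao [3]. Liu, Liu and Dong [4] obtained the NABB method by applying a Broyden class update to the BB scalar matrix and truncating the resulting stepsize to the interval between the two BB stepsizes. Their Theorem 5.1 states that this method converges on strictly convex quadratics without any line search. The proof uses only the truncation and gives no rate.

Stepsizes inside the BB interval are now well studied. Dai, Huang and Liu [5] proved R-linear convergence for convex combinations of the two BB stepsizes. Li and Sun [6] obtained the factor $1-1/\kappa$ for the BB method, where $\kappa$ is the condition number, and Li and Huang [7] extended it to a wider class of rules. Azmi and Kunisch [8] treated Hilbert spaces. For each fixed BB rule, Yang and Yuan found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ [9] and a Lyapunov function built from two gradient components [10].

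Less is known outside the interval. Ferrandi et al. [11] and Xu [12] studied the R-linear convergence of particular rules. The closest work is that of Liu [13], whose stepsize coincides with the untruncated NABB stepsize for the Broyden parameter $t=1$. He bounds it by twice the long BB stepsize and states R-linear convergence, referring to the arguments of [2,3] and giving no explicit rate. However, these results do not decide whether the stepsize of [4], which has $t=0$, needs its truncation. Nor do they answer the question raised in [4, Sect. 7] about the influence of $t$.

We prove the following for the untruncated method on strictly convex quadratics.

- If the parameter varies in $[1,T]$, the error satisfies an explicit geometric bound that does not depend on the dimension (Theorem 4.1). Stepsizes from the BB interval may be inserted at any iteration, so this contains Theorem 5.1 of [4].
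- If $0\le t<1$, the method converges R-linearly whenever $\kappa\le1+4/(1-t)^2$ (Theorem 4.2).
- If $0\le t<1$ and the dimension is at least three, there is a divergent run with $\kappa\le C/(1-t)^2$, where $C$ is an absolute constant (Theorem 5.1).

Thus the DFP value $t=1$ is the exact threshold, and below it the critical condition number has the exact order $(1-t)^{-2}$.

Section 2 recalls the NABB stepsize, and Sect. 3 reduces it to a $2\times2$ matrix. The convergence results are proved in Sect. 4 and the divergent runs are constructed in Sect. 5. Section 6 discusses what remains open.

## 2 Preliminaries

We consider the problem
$$\min_{x\in\mathbb R^n}f(x)=\tfrac12x^TAx-q^Tx,\tag{2.1}$$
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. The gradient method $x_{k+1}=x_k-\alpha_kg_k$, with $g_k=\nabla f(x_k)$, satisfies
$$g_{k+1}=(I-\alpha_kA)g_k.\tag{2.2}$$

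**Notation.** The minimizer is $x^*$, the norm is Euclidean, $\kappa=\lambda_n/\lambda_1$ and $\mu_k=1/\alpha_k$. We write $g^{(i)}$ for the components of $g$ in an orthonormal eigenbasis of $A$. For $g\ne0$ we put
$$a(g)=\frac{g^TAg}{\|g\|^2},\qquad S(g)=\frac{\|Ag-a(g)g\|^2}{\|g\|^2},\qquad b(g)=\frac{\|Ag\|^2}{g^TAg}=a(g)+\frac{S(g)}{a(g)}.$$

Following Akaike [14], we regard $a$ and $S$ as the mean and variance of the eigenvalues under the weights $(g^{(i)})^2$. We have $\lambda_1\le a\le b\le\lambda_n$. If $g^{(i)}=0$ for all $i<l$, then averaging $(\lambda_i-\lambda_l)(\lambda_n-\lambda_i)\ge0$ gives
$$S\le(a-\lambda_l)(\lambda_n-a).\tag{2.3}$$

Let $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$. The BB stepsizes are
$$\alpha_k^{BB_1}=\frac{s^Ts}{s^Ty}=\frac1{a(g_{k-1})},\qquad \alpha_k^{BB_2}=\frac{s^Ty}{y^Ty}=\frac1{b(g_{k-1})}.$$
In [4] the matrix $D=a(g_{k-1})I$ is updated to
$$B_k(t)=D-\frac{Dss^TD}{s^TDs}+\frac{yy^T}{s^Ty}+t\,\omega\omega^T,\qquad \omega=(s^TDs)^{1/2}\Big(\frac y{s^Ty}-\frac{Ds}{s^TDs}\Big).$$
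Here $t=0$ is the BFGS update and $t=1$ is the DFP update. Minimizing the associated quadratic model along $-g_k$ gives
$$\widetilde\alpha_k(t)=\frac{g_k^Tg_k}{g_k^TB_k(t)g_k}.\tag{2.4}$$
The NABB method projects $\widetilde\alpha_k(0)$ onto $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. Our question is for which $t$ and $\kappa$ the stepsize (2.4) can be used as it stands.

## 3 The untruncated stepsize and its properties

For $a>0$ and $S,t\ge0$ define
$$H_t(a,S)=\begin{pmatrix}a&\sqrt S\\ \sqrt S&a+(1+t)S/a\end{pmatrix}.$$
Its determinant is $a^2+tS$, so it is positive definite. It is nondecreasing in $t$ in the semidefinite order.

**Lemma 3.1** *Let $g_k\neq0$, $a=a(g_{k-1})$, $S=S(g_{k-1})$ and $\mu=\mu_{k-1}$. Then $1/\widetilde\alpha_k(t)$ is the Rayleigh quotient of $H_t(a,S)$ at $(a-\mu,\sqrt S)^T$. That is,*
$$\frac1{\widetilde\alpha_k(t)}=\Phi_t(a,S,\mu):=a+\frac{S\,[(1+t)S/a-2(\mu-a)]}{(\mu-a)^2+S}.\tag{3.1}$$

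*Proof* If $S=0$, then $g_k$ is parallel to $s$ and both sides equal $a$. Otherwise put $e=s/\|s\|$ and write $Ae=ae+\sqrt S\,e'$, where $e'$ is a unit vector orthogonal to $e$. Then
$$y=\|s\|(ae+\sqrt S\,e'),\qquad \omega=\sqrt{S/a}\;e'.$$
So $B_k(t)$ acts on the span of $e,e'$ as $H_t(a,S)$. Finally, $g_k=y-\mu s=\|s\|\big((a-\mu)e+\sqrt S\,e'\big)$. □

For $t=0$, with $b=a+S/a$, formula (3.1) can be rewritten as
$$\Phi_0(a,S,\mu)=a\,\frac{(\mu-b)^2+S}{(\mu-a)^2+S}.\tag{3.2}$$

Part (i) of the next lemma uses the eigenvalues of $H_1$, which also appear in [4,13]. Part (ii) shows that two consecutive stepsizes cannot both be very short.

**Lemma 3.2** *Let $1\le t\le T$.*

*(i) We have $\widetilde\alpha_k(t)\le\frac{2\kappa}{\kappa+1}\,\alpha_k^{BB_1}$.*

*(ii) If $\mu_{k-1}\ge T^{1/3}\lambda_n$, then $1/\widetilde\alpha_k(t)\le T^{1/3}\lambda_n$.*

*Proof* (i) The matrix $H_1$ has trace $2b$ and determinant $ab$. Hence
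$$\frac1{\widetilde\alpha_k(t)}\ge\lambda_{\min}(H_1)=\frac a{1+\sqrt{1-a/b}}.$$
The Kantorovich inequality $a/b\ge4\kappa/(\kappa+1)^2$ gives the claim.

(ii) By scaling, let $\lambda_n=1$. The case $S=0$ is clear, so let $S>0$. Put $h=T^{1/3}-1\ge0$ and $z=1-a\in(0,1)$. Then
$$S/a=b-a\le z\le h+z\le\mu-a.$$
The square bracket in (3.1) is therefore at most $(T-1)S/a$, and
$$\Phi_t\le a+(T-1)\,a\,\frac{(S/a)^2}{(\mu-a)^2}\le a+\frac{(T-1)z^2}{(h+z)^2}.$$
Since $(T-1)z^2=(h^3+3h^2+3h)z^2\le(h+z)^3$, we get $\Phi_t\le a+h+z=T^{1/3}$. □

For $t<1$ the stepsize may exceed $2\alpha_k^{BB_1}$. In that case we compare it directly with the eigenvalues.

**Lemma 3.3** *Let $0\le t<1$ and $\kappa\le1+4/(1-t)^2$. If $g\ne0$ and $g^{(i)}=0$ for all $i<l$, then $\lambda_{\min}\big(H_t(a(g),S(g))\big)>\lambda_l/2$.*

*Proof* By scaling, let $\lambda_l=1$, and write $a=1+\delta$ with $\delta\ge0$. By (2.3), $S\le4\delta/(1-t)^2$. The first diagonal entry of $H_t-\frac12I$ is positive, and
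$$2a\det\big(H_t-\tfrac12I\big)=\frac a2(1+2\delta)^2-S(1-t-2t\delta).$$
If $S(1-t-2t\delta)\le0$, this is positive. Otherwise $\delta>0$, so $a>1$, and the expression is strictly larger than
$$\frac12(1+2\delta)^2-\frac{4\delta(1-t-2t\delta)}{(1-t)^2}=\frac12\Big(1-\frac{2(1+t)\delta}{1-t}\Big)^2\ge0.\qquad\square$$

## 4 The NABB method without truncation for strictly convex quadratic minimization

We analyze the following scheme, in which truncation is optional.

**Algorithm 1**

**Step 0** Choose $x_0$ and $\alpha_0>0$. Set $k=0$.

**Step 1** If $g_k=0$, stop.

**Step 2** If $k\ge1$, either choose $t_k\ge0$ and set $\alpha_k=\widetilde\alpha_k(t_k)$, or choose any $\alpha_k\in[\alpha_k^{BB_2},\alpha_k^{BB_1}]$.

**Step 3** Set $x_{k+1}=x_k-\alpha_kg_k$, increase $k$ by one and return to Step 1.

The method of [4, Sect. 5] always uses the second option. The *untruncated method with parameter $t$* always uses the first, with $t_k=t$. The estimates below concern the iterates generated up to termination, if it occurs.

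Our main tool is the function
$$\psi(u)=\max\{1-u,\;u^2/4\},\qquad u>0.$$
It satisfies $|1-u|\le\psi(u)$, and $\psi(u)/u^2$ is nonincreasing. These two facts yield a Lyapunov inequality for arbitrary positive stepsizes.

**Lemma 4.1** *Let the stepsizes in (2.2) be any positive numbers, and put*
$$E_k=\|A^{-7/2}\psi(\alpha_kA)g_k\|,\qquad \rho_k=\max\Big\{\frac1{1+\alpha_k\lambda_1},\ \Big(\frac{\alpha_k}{2\alpha_k^{BB_1}}\Big)^2\Big\}.$$
*Then, for $k\ge1$, we have $E_k\le\rho_kE_{k-1}$ and*
$$\|x_k-x^*\|\le\psi(\alpha_0\lambda_1)\,\kappa^{5/2}\Big(\prod_{j=1}^{k-1}\rho_j\Big)\|x_0-x^*\|.\tag{4.1}$$

*Proof* We first show that, for all $v,\gamma>0$,
$$\psi(v)^2+\tfrac14v^3(\gamma-v)\le\max\{(1+v)^{-2},\ \gamma^4/16\}.\tag{4.2}$$
If $\psi(v)=v^2/4$, this follows from the arithmetic-geometric mean inequality $4\gamma v^3\le\gamma^4+3v^4$.

Otherwise $v<1$ and $\psi(v)=1-v$. Since $v(2-v)\le1$ and $(1+v)^2\le4$,
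$$(1+v)^2\big[(1-v)^2+\tfrac14v^3(2-v)\big]\le(1-v^2)^2+v^2\le1.$$
This proves (4.2) for $\gamma\le2$. For $\gamma>2$, it bounds the left side of (4.2) by $1+(\gamma-2)/4\le\gamma/2\le\gamma^4/16$.

Now let $a=a(g_{k-1})$, $\gamma=\alpha_ka$ and $v_i=\alpha_k\lambda_i$, and put
$$\pi_i=\lambda_i^{-7}\psi(\alpha_{k-1}\lambda_i)^2\big(g_{k-1}^{(i)}\big)^2.$$
Then $E_{k-1}^2=\sum_i\pi_i$. By (2.2) and $|1-u|\le\psi(u)$, we also have $E_k^2\le\sum_i\pi_i\psi(v_i)^2$. Hence (4.2) gives
$$E_k^2\le\rho_k^2E_{k-1}^2+\tfrac14\sum_i\pi_iv_i^3(v_i-\gamma).$$

We treat the last sum as in Chebyshev's sum inequality. The function $\chi(\lambda)=\lambda^{-4}\psi(\alpha_{k-1}\lambda)^2$ is nonincreasing, and $\sum_i(\lambda_i-a)(g_{k-1}^{(i)})^2=0$. Therefore
$$\sum_i\pi_iv_i^3(v_i-\gamma)=\alpha_k^4\sum_i\big(\chi(\lambda_i)-\chi(a)\big)(\lambda_i-a)\big(g_{k-1}^{(i)}\big)^2\le0.$$
This proves $E_k\le\rho_kE_{k-1}$.

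Next, $\|x_k-x^*\|=\|A^{-1}(I-\alpha_{k-1}A)g_{k-1}\|\le\lambda_n^{5/2}E_{k-1}$. Since $\lambda^{-5/2}\psi(\alpha_0\lambda)$ is nonincreasing in $\lambda$, we have $E_0\le\lambda_1^{-5/2}\psi(\alpha_0\lambda_1)\|x_0-x^*\|$. Together these give (4.1). □

**Theorem 4.1** *Let $\{x_k\}$ be generated by Algorithm 1 for (2.1) with all $t_k\in[1,T]$, and put $K=T^{1/3}\kappa$. Then, for every $x_0$, every $\alpha_0>0$ and $k\ge1$,*
$$\|x_k-x^*\|\le\psi(\alpha_0\lambda_1)\,\kappa^{5/2}\Big(\frac K{K+1}\Big)^{\lfloor(k-1)/2\rfloor}\|x_0-x^*\|.$$
*In particular, if $\alpha_0\le2/\lambda_1$ and $0<\epsilon<1$, then $\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$ whenever*
$$k\ge2+2(K+1)\ln(\kappa^{5/2}/\epsilon).$$

*Proof* Both options in Step 2 satisfy $\alpha_j/(2\alpha_j^{BB_1})\le\kappa/(\kappa+1)\le K/(K+1)$, the first by Lemma 3.2(i). So $\rho_j\le1$ for all $j\ge1$, and $\rho_j\le K/(K+1)$ whenever $\mu_j\le T^{1/3}\lambda_n$.

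The last condition holds for at least one of any two consecutive indices. This follows from Lemma 3.2(ii) for the first option, and from $\mu_j\le\lambda_n$ for the second. The first claim now follows from (4.1).

For the second claim, use $\psi\le1$ on $(0,2]$ and $K/(K+1)\le e^{-1/(K+1)}$. □

For $t<1$ we combine Lemma 3.3 with Raydan's induction over the eigencomponents [2]. That induction has also been adapted to stepsizes outside the BB interval in [11].

**Theorem 4.2** *Let $0\le t<1$ and $\kappa\le1+4/(1-t)^2$. Let $\{x_k\}$ be generated by Algorithm 1 for (2.1) with all $t_k\in[t,T]$, where $T<\infty$. Then, for every $x_0$ and every $\alpha_0>0$, the method either terminates at $x^*$ or converges to $x^*$ R-linearly.*

*Proof* Suppose that the method does not terminate, and write $H_t(g)=H_t(a(g),S(g))$. The matrices $H_t(g)$ and $H_T(g)$ are positive definite and continuous on the unit sphere. By Lemma 3.1, all stepsizes therefore lie in a compact interval $[\alpha_-,\alpha_+]\subset(0,\infty)$. So there is $L$ with $|1-\alpha_k\lambda_i|\le L$ for all $k$ and $i$. Moreover,
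$$\mu_k\ge\lambda_{\min}(H_t(g_{k-1})),\qquad k\ge1.\tag{4.3}$$
For the first option this follows from Lemma 3.1. For the second it holds because $\mu_k\ge a(g_{k-1})$, which is a diagonal entry of $H_t(g_{k-1})$.

Fix $l$, and let $\Pi$ be the projection onto the first $l-1$ eigenvectors. By Lemma 3.3 and compactness, there are $\eta>0$ and $\beta>1$ such that
$$\|\Pi g\|\le\eta\|g\|\quad\Longrightarrow\quad\lambda_{\min}(H_t(g))\ge\beta\lambda_l/2 .$$

If $\|\Pi g_{k-1}\|\le\eta\|g_{k-1}\|$, then (4.3) gives $\alpha_-\lambda_l\le\alpha_k\lambda_l\le2/\beta$. Thus $|1-\alpha_k\lambda_l|\le c$ for a constant $c<1$. Otherwise $|g_{k+1}^{(l)}|\le L^2\|g_{k-1}\|\le L^2\eta^{-1}\|\Pi g_{k-1}\|$. In both cases,
$$|g_{k+1}^{(l)}|\le c\,|g_k^{(l)}|+L^2\eta^{-1}\|\Pi g_{k-1}\|.$$
So if the first $l-1$ components tend to zero R-linearly, the $l$-th does too. Since $\Pi=0$ for $l=1$, induction on $l$ proves the theorem. □

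Neither the exponent of $\kappa$ nor that of $T$ in the iteration bound of Theorem 4.1 can be lowered. Part (i) below adapts the known slow BB run supported on the extreme eigenvalues [6,9].

**Proposition 4.3** *Consider the untruncated method with parameter $t$.*

*(i) Let $t\ge0$, $\kappa>1$, $A=\operatorname{diag}(1,\kappa)$ and $\alpha_0=2/(1+\kappa)$. There is $x_0\ne x^*$ such that $\|x_k-x^*\|=\big(\frac{\kappa-1}{\kappa+1}\big)^k\|x_0-x^*\|$ for all $k$.*

*(ii) Let $A=\operatorname{diag}(1,2)$ and $g_0=(1,1)^T$. For all large $t$ there is $\alpha_0\in(0,1]$ such that $\|x_k-x^*\|\ge\frac12\|x_0-x^*\|$ for all $k\le t^{1/3}/80$.*

*Proof* (i) Take $g_0=(\cos\varphi,\sin\varphi)^T$. As $\varphi$ goes from $0$ to $\pi/2$, $\mu_1$ goes continuously from $1$ to $\kappa$. Choose $\varphi$ with $\mu_1=\mu_0$. A step of length $\alpha_0$ multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$, so it leaves $a$ and $S$ unchanged. Hence $\alpha_k=\alpha_0$ for all $k$.

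(ii) Put $\tau=t^{1/3}$ and $J=[\tau/20,2\tau]$. Suppose that $k\le\tau/80$ and $\mu_0,\dots,\mu_{k-1}\in J$. Then $\sum_{j<k}\alpha_j\le1/4$, so both components of $g_k$ lie in $[1/2,1]$. This gives the asserted inequality at $k$. It also gives $4/25\le S\le1/4$ and $1\le a\le2$ at $g_k$, so that $1/100\le S^2/a\le1/16$.

By (3.1), $\Phi_t(a,S,\nu\tau)/\tau\to S^2/(a\nu^2)$ as $t\to\infty$, uniformly for such $a,S$ and $\nu\in[1/20,2]$. So, for large $t$, $\mu_{k+1}$ lies above $J$ when $\mu_k=\tau/20$, and below $J$ when $\mu_k=2\tau$.

Consequently, if $\mu_0\mapsto\mu_k$ maps a compact interval onto $J$ while all earlier $\mu_j$ stay in $J$, then by continuity $\mu_0\mapsto\mu_{k+1}$ maps a compact subinterval onto $J$. Starting from $J$ and repeating this gives the required $\mu_0$. □

## 5 Divergence of the untruncated method for $0\le t<1$

We now show that the restriction $t_k\ge1$ in Theorem 4.1 and the order of the bound on $\kappa$ in Theorem 4.2 are both sharp. We construct runs whose stepsizes have period six. Periodic runs were used in [15] to exclude superlinear convergence of the BB method, and the condition that all components share one multiplier over a period appears in [9, Sect. 7].

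Let $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, and let $g_0$ have nonzero components with $g_0^{(1)}=1$. Given positive $\mu_0,\dots,\mu_5$ that are not eigenvalues, put $g_{j+1}=(I-A/\mu_j)g_j$ and $w_i^j=(g_j^{(i)}/g_j^{(1)})^2$. Then $w_1^j=1$ and
$$w_i^{j+1}=w_i^j\frac{(\lambda_i-\mu_j)^2}{(\lambda_1-\mu_j)^2},\quad a(g_j)=\frac{\sum_iw_i^j\lambda_i}{\sum_iw_i^j},\quad S(g_j)=\frac{\sum_{i<l}w_i^jw_l^j(\lambda_i-\lambda_l)^2}{(\sum_iw_i^j)^2}.\tag{5.1}$$
With $\mu_6=\mu_0$, we call these data a *cycle* if
$$\mu_{j+1}=\Phi_t(a(g_j),S(g_j),\mu_j),\qquad j=0,\dots,5,\tag{5.2}$$
$$R_i:=\prod_{j=0}^5\frac{|\lambda_i-\mu_j|}{|\lambda_1-\mu_j|}=1,\qquad i=2,3.\tag{5.3}$$

For a cycle, (5.3) gives $w^6=w^0$. By Lemma 3.1, the untruncated method started from $g_0$ with $\alpha_0=1/\mu_0$ then repeats these six stepsizes forever. In each period the modulus of every gradient component is multiplied by
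$$G=\prod_{j=0}^5|1-\lambda_1/\mu_j|.$$
It suffices to find cycles with $G>1$.

In the next two proofs, $O(\varepsilon^j)$ means $\varepsilon^j$ times a function that is real analytic in $\varepsilon$, $t$ and the unknowns near $\varepsilon=0$. The weights in the tables are given up to a factor $1+O(\varepsilon)$. Each row follows from (5.1) and (3.1). The remainders are analytic because every denominator is a power of $\varepsilon$ times an analytic function that is nonzero at $\varepsilon=0$.

**Lemma 5.1** *Let $0<t_0\le1$. There are $\varepsilon_0\in(0,t_0)$ and $C_0\ge1$ such that, whenever $|t-t_0|\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$, there is a cycle with $\kappa\le2\varepsilon^{-2}$ and $G\ge1/t-C_0\varepsilon$.*

*Proof* For $i=2,3$ set
$$\lambda_1=\varepsilon^2,\qquad\lambda_i=1+\varepsilon\xi_i,\qquad w_i^0=\varepsilon^3u_i,$$
$$(\mu_0,\dots,\mu_5)=(\varepsilon m,\ \varepsilon^2\ell,\ M,\ 1+\varepsilon c,\ 1+\varepsilon c',\ 1+\varepsilon\zeta).$$
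The ten unknowns range over the open set given by $u_2,u_3,m>0$, $0<\ell<1<M$, $\xi_2<\xi_3<\zeta$ and $c,c'\in(\xi_2,\xi_3)$.

Let $U=u_2+u_3$, and let $\bar\xi$ and $\sigma^2$ be the mean and variance of $\xi_2,\xi_3$ under the weights $u_i/U$. With sums over $i=2,3$, put
$$v_i=\frac{(M-1)^2u_i}{M^2m^2(1-\ell)^2},\qquad Y=\sum v_i(\xi_i-c)^2,$$
$$\hat\xi=\frac1Y\sum v_i(\xi_i-c)^2\xi_i,\qquad P=\sum v_i(\xi_i-c)^2(\xi_i-c')^2.$$
The six steps have the following expansions.

| $j$ | $w_i^j$ | $a(g_j)$ | $S(g_j)$ | $\Phi_t$ |
|---|---|---|---|---|
| 0 | $\varepsilon^3u_i$ | $\varepsilon^2+O(\varepsilon^3)$ | $\varepsilon^3U+O(\varepsilon^4)$ | $\varepsilon^2\big[1-\frac{2U}m+\frac{(1+t)U^2}{m^2}\big]+O(\varepsilon^3)$ |
| 1 | $\varepsilon u_i/m^2$ | $\varepsilon U/m^2+O(\varepsilon^2)$ | $\varepsilon U/m^2+O(\varepsilon^2)$ | $1+t+O(\varepsilon)$ |
| 2 | $\frac{\varepsilon^{-3}u_i}{m^2(1-\ell)^2}$ | $1+\varepsilon\bar\xi+O(\varepsilon^2)$ | $O(\varepsilon^2)$ | $1+\varepsilon\bar\xi+O(\varepsilon^2)$ |
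| 3 | $\varepsilon^{-3}v_i$ | $1+\varepsilon\bar\xi+O(\varepsilon^2)$ | $\varepsilon^2\sigma^2+O(\varepsilon^3)$ | $1+\varepsilon\big[\bar\xi-\frac{2\sigma^2(c-\bar\xi)}{(c-\bar\xi)^2+\sigma^2}\big]+O(\varepsilon^2)$ |
| 4 | $\varepsilon^{-1}v_i(\xi_i-c)^2$ | $1+\varepsilon(\hat\xi-\frac1Y)+O(\varepsilon^2)$ | $\varepsilon/Y+O(\varepsilon^2)$ | $1+\varepsilon\big[3\hat\xi-2c'-\frac{2-t}Y\big]+O(\varepsilon^2)$ |
| 5 | $\varepsilon v_i(\xi_i-c)^2(\xi_i-c')^2$ | $\varepsilon P+O(\varepsilon^2)$ | $\varepsilon P+O(\varepsilon^2)$ | $\varepsilon tP+O(\varepsilon^2)$ |

In the denominator of (3.1), the term $(\mu-a)^2$ dominates in rows 0, 2 and 5, and $S$ dominates in rows 1 and 4. Both have order $\varepsilon^2$ in row 3. In addition,
$$R_i=\frac{(M-1)(\xi_i-c)(\xi_i-c')(\zeta-\xi_i)}{Mm(1-\ell)}+O(\varepsilon).$$

Move all terms of (5.2) to one side and divide the six equations by $\varepsilon^2,1,\varepsilon,\varepsilon,\varepsilon,\varepsilon$, respectively. Add (5.3) and the two conditions $c=0$ and $U=m/(1+t)$. This gives ten equations in ten unknowns, analytic at $\varepsilon=0$.

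We solve them at $\varepsilon=0$. Use $(U,\bar\xi)$ as coordinates in place of $(u_2,u_3)$. In place of $(\xi_2,\xi_3)$ use $p,r>0$, defined by
$$\xi_2+\xi_3=p,\qquad\xi_2\xi_3=-rp^2.$$
The two added conditions eliminate $c$ and $U$. Rows 0–3 then give, in turn,
$$\ell=\frac t{1+t},\qquad M=1+t,\qquad\bar\xi=0,\qquad c'=0.$$
Equations (5.3) become $t\xi_i^2(\zeta-\xi_i)=m$ for $i=2,3$. This linear system in $(\zeta,m)$ is nonsingular because $\xi_2^2\ne\xi_3^2$. Its solution is
$$\zeta=(1+r)p,\qquad m=tr^2p^3.$$

Since $\bar\xi=0$ and $\xi_i^2=p\xi_i+rp^2$, the second, third and fourth moments of $\xi$ under the weights $u_i/U$ are $rp^2$, $rp^3$ and $r(1+r)p^4$. Also $v_2+v_3=t^2U/m^2=\ell/(r^2p^3)$. Hence
$$Y=\frac\ell{rp},\qquad\hat\xi=p,\qquad P=\frac{\ell(1+r)p}r.$$
After removing nonzero factors, rows 4 and 5 read
$$\Big(1+\frac{2-t}\ell\Big)r=2,\qquad r^3p^2=\ell(1+r).$$
These determine $r>0$ and then $p>0$, both as simple roots. The solution lies in the prescribed open set, because $\xi_2<0<\xi_3$ and $\xi_3^2(\zeta-\xi_3)=m/t>0$.

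Each elimination solved one equation, or one pair, with a nonsingular derivative in the eliminated unknowns. So the full Jacobian is nonsingular. By the implicit function theorem, the solution extends analytically to all $(\varepsilon,t)$ near $(0,t_0)$. For small $\varepsilon>0$ it is a cycle with
$$\kappa=\varepsilon^{-2}(1+O(\varepsilon)),\qquad G=1/\ell-1+O(\varepsilon)=1/t+O(\varepsilon).\qquad\square$$

This construction degenerates at $t=0$, the value used in [4]. That case needs a different scaling.

**Lemma 5.2** *There are $t_1>0$ and $\kappa_1<\infty$ such that, for every $t\in[0,t_1]$, there is a cycle with $\kappa\le\kappa_1$ and $G>2$.*

*Proof* First let $t=0$, and set
$$(\lambda_1,\lambda_2,\lambda_3)=(\varepsilon^6,\ 1,\ 1+\varepsilon h),\qquad(w_2^0,w_3^0)=(\varepsilon^8u,\ \varepsilon^{11}v),$$
$$(\mu_0,\dots,\mu_5)=(\varepsilon^2m,\ \varepsilon^6\ell,\ 1-\varepsilon^2M,\ 1+\varepsilon^3c,\ 1+\varepsilon^2c',\ 1+\varepsilon h+\varepsilon^5\zeta).$$
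The nine unknowns are positive, and $\ell<1$. Put $N=m(1-\ell)$, $z=v/u$ and $Y=vh^4/N^2$.

| $j$ | $w_2^j,\ w_3^j$ | $a(g_j)$ | $S(g_j)$ | $\Phi_0$ |
|---|---|---|---|---|
| 0 | $\varepsilon^8u,\ \varepsilon^{11}v$ | $\varepsilon^6+O(\varepsilon^7)$ | $\varepsilon^8u+O(\varepsilon^9)$ | $\varepsilon^6(1-\frac um)^2+O(\varepsilon^7)$ |
| 1 | $\frac{\varepsilon^4u}{m^2},\ \frac{\varepsilon^7v}{m^2}$ | $w_2^1+\varepsilon^6+O(\varepsilon^7)$ | $w_2^1+O(\varepsilon^7)$ | $1-\varepsilon^2\frac{m^2}u+O(\varepsilon^3)$ |
| 2 | $\frac{\varepsilon^{-8}u}{N^2},\ \frac{\varepsilon^{-5}v}{N^2}$ | $1+O(\varepsilon^4)$ | $\varepsilon^5h^2z+O(\varepsilon^6)$ | $1+2\varepsilon^3\frac{h^2z}M+O(\varepsilon^4)$ |
| 3 | $\frac{\varepsilon^{-4}uM^2}{N^2},\ \frac{\varepsilon^{-3}vh^2}{N^2}$ | $1+\varepsilon^2\frac{h^3z}{M^2}+O(\varepsilon^3)$ | $\varepsilon^3\frac{h^4z}{M^2}+O(\varepsilon^4)$ | $1+3\varepsilon^2\frac{h^3z}{M^2}+O(\varepsilon^3)$ |
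| 4 | $\frac{\varepsilon^2u(Mc)^2}{N^2},\ \varepsilon^{-1}Y$ | $1+\varepsilon(h-\frac1Y)+O(\varepsilon^2)$ | $\varepsilon/Y+O(\varepsilon^2)$ | $1+\varepsilon(3h-\frac2Y)+O(\varepsilon^2)$ |
| 5 | $\frac{\varepsilon^6u(Mcc')^2}{N^2},\ \varepsilon Yh^2$ | $\varepsilon Yh^2+O(\varepsilon^2)$ | $\varepsilon Yh^2+O(\varepsilon^2)$ | $\varepsilon^2Y^2h^4+O(\varepsilon^3)$ |

The term $(\mu-a)^2$ dominates the denominator of (3.1) in rows 0, 2 and 5, and $S$ dominates in the other rows. Row 1 uses $\Phi_0=S/a+O(\varepsilon^4)$. Row 5 uses (3.2) and $\mu_5-b(g_5)=O(\varepsilon)$. In addition,
$$R_2=Mcc'h/N+O(\varepsilon),\qquad R_3=h^3\zeta/N+O(\varepsilon).$$

Divide the equations (5.2) by $\varepsilon^6,\varepsilon^2,\varepsilon^3,\varepsilon^2,\varepsilon,\varepsilon^2$, respectively, and add (5.3) and the condition $u=m/2$. This gives nine equations, analytic at $\varepsilon=0$. Use $Y$ as a coordinate in place of $v$, and eliminate $u$. At $\varepsilon=0$, rows 0, 4, 5 and 1 give, in turn,
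$$\ell=\tfrac14,\qquad Y=1/h,\qquad m=h^2,\qquad M=2h^2.$$
Thus $N=3h^2/4$ and $z=9/(8h^3)$. Rows 2 and 3 give $c=9/(8h^3)$ and $c'=27/(32h^4)$. Equations (5.3) become
$$\frac{81}{32h^6}=1,\qquad\frac{4h\zeta}3=1,$$
which determine $h>0$ and $\zeta>0$ as simple roots.

As before, every elimination has a nonzero derivative, so the Jacobian is nonsingular. The implicit function theorem yields cycles for small $\varepsilon>0$, with $G=3+O(\varepsilon)$.

Fix one such $\varepsilon$ for which $G>2$ and the Jacobian is nonsingular. For this fixed $\varepsilon$ the nine equations depend analytically on $t$. A second application of the implicit function theorem gives cycles for all small $t\ge0$, with $G$ and $\kappa$ continuous in $t$. □

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every $t\in[0,1)$ and every $n\ge3$, there are a problem (2.1) with $\kappa\le C/(1-t)^2$ and a starting point for which the untruncated method with parameter $t$ and $\alpha_0=1/\|g_0\|_\infty$ satisfies $\|x_k-x^*\|\to\infty$ geometrically.*

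*Proof* Take $\varepsilon_0$ and $C_0$ from Lemma 5.1 with $t_0=1$. For $1-\varepsilon_0\le t<1$ choose $\varepsilon=(1-t)/(2C_0)$. The resulting cycle has
$$G\ge\frac1t-\frac{1-t}2>1,\qquad\kappa\le\frac{8C_0^2}{(1-t)^2}.$$
By Lemmas 5.1 and 5.2, every point of $[0,1-\varepsilon_0]$ has a relative neighbourhood on which there are cycles with $G>1$ and bounded $\kappa$. A finite subcover gives one constant $C$ for all $t\in[0,1)$.

For fixed $\alpha_0$, rescaling $g_0$ does not change the later stepsizes. So we can arrange that $\alpha_0=1/\|g_0\|_\infty$, which is the initial stepsize used in [4, Sect. 6.1]. For $n>3$, add eigenvalues in $[\lambda_1,\lambda_3]$ with zero initial gradient components. □

Combining Theorems 4.1, 4.2 and 5.1 gives the threshold.

**Corollary 5.2** *Let $t\ge0$ and $n\ge3$. The untruncated method with parameter $t$ converges for every problem (2.1), every $x_0$ and every $\alpha_0>0$ if and only if $t\ge1$. For $0\le t<1$, the infimum $\kappa^*(t)$ of the condition numbers at which convergence can fail satisfies*
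$$1+\frac4{(1-t)^2}\le\kappa^*(t)\le\frac C{(1-t)^2}.$$

## 6 Conclusion and discussion

We have extended the convergence theorem of [4] for strictly convex quadratics to untruncated stepsizes. For parameters in a bounded subset of $[1,\infty)$, the extension comes with an explicit bound that is independent of the dimension. For $0\le t<1$, including the choice $t=0$ of [4], some safeguard is necessary once $n\ge3$ and the condition number exceeds a constant multiple of $(1-t)^{-2}$.

This gives a worst-case answer to the question in [4] about the role of $t$. The DFP value is the smallest nonnegative parameter that needs no truncation. It also gives the smallest bound in Theorem 4.1, and by Proposition 4.3(i) no fixed $t\ge0$ improves the linear dependence of that bound on $\kappa$.

Several questions remain. We have not determined the exact asymptotic factor for $t\ge1$, the best constants in Corollary 5.2, or the threshold for $n=2$. Our divergent runs start from specially chosen points, and we do not know whether divergence can occur on an open set of starting points.
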